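\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Learning Rule Lists under Pure Differential Privacy with Near-Optimal Sample Size in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $M$ candidate rules, the exponential mechanism learns a rule list under pure differential privacy (DP) from about $M$ samples, but takes exponential time. Known efficient methods either need at least about $M^2$ samples or give only approximate DP, and the best of them assumes noise-free labels. We close this gap. We give a greedy $\eps$-DP algorithm that runs in near-linear time and outputs a rule list of error $\eta^*+\alpha$ from $\tilde O(M/(\alpha\eps)+M/\alpha^2)$ samples, under any distribution. The benchmark $\eta^*$ is the Bayes error under random classification noise, and is at most the noise bound under Massart noise. Without noise, the second term of the sample size disappears. Both terms are optimal up to logarithmic factors, even for learners with unlimited time. The algorithm also learns the probabilities of falling rule lists, reaching nearly the least Gini impurity of any model. It rests on a general way of accounting for privacy, in which each of $q$ adaptive queries may overlap all the others, and yet every disjoint subfamily has total error $\tilde O(q/\eps)$.
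\end{abstract}

\section{Introduction}

Decisions in medicine, credit and criminal justice call for models that a person can read~\cite{rudin}. The records behind those decisions call for a guarantee such as differential privacy (DP)~\cite{dmns}. Rule lists~\cite{rivest} are among the simplest readable models, so it is natural to ask how much accuracy they must lose when they are learned both privately and efficiently.

Ly et al.~\cite{ly} approached this question by computing the smooth sensitivity of the Gini impurity and using it in a greedy learner. Their evidence for accuracy is experimental. Their privacy budget is divided among the positions of the list, and their pure DP variant needs heavy-tailed noise. They point to tighter accounting and to better pure DP mechanisms as directions for research.

On the theoretical side, let $M$ be the number of candidate rules and $\alpha$ the target error. For noise-free labels, the exponential mechanism~\cite{mt,klnrs} gives pure $\eps$-DP with $\tilde O(M/(\alpha\eps))$ samples, in exponential time. Bun and Fang~\cite{bf} recently obtained $\tilde O(M\log(1/\delta)/(\alpha\eps))$ samples in polynomial time. Their learner gives only $(\eps,\delta)$-DP and requires noise-free labels. Making it pure by basic composition costs $\tilde O(M^2/(\alpha\eps))$ samples. Random label noise can be handled by simulating statistical queries~\cite{kearns,klnrs}, at a cost that is again at least quadratic in $M$.

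In this paper, we show that pure DP, tolerance to label noise, near-linear time and near-optimal sample size can all be had together. The main idea is to examine each rule only as precisely as its current counts require. A rule that concerns many samples is examined coarsely and costs each of them little privacy. A rule that concerns few samples is examined finely, and only those few pay. Either way, the cost \emph{summed over the samples} is polylogarithmic per rule. With noisy labels, privacy also plays a second role: it keeps earlier greedy choices from biasing the data left for later ones.

Section~\ref{sec:back} fixes the model and Section~\ref{sec:blocks} presents the tools that we take from earlier work. Section~\ref{sec:main} contains the algorithms and our main result, Theorem~\ref{thm:main}. Section~\ref{sec:opt} gives matching lower bounds, and Section~\ref{sec:disc} discusses what remains open.

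\section{Background}\label{sec:back}

\subsection{Rule Lists}

Samples $z=(x,y)$ come from a finite universe $Z=X\times Y$. A \emph{rule} $r$ has an antecedent $a_r:X\to\{0,1\}$ and a loss $\ell_r:Y\to[0,1]$. In classification, $r$ predicts a label $q_r$ and $\ell_r(y)=\one[y\ne q_r]$. We are given a public set $R$ of $M\ge2$ rules. At least one of them is a \emph{default} rule, whose antecedent is always true.

A \emph{rule list} $h$ is a sequence of distinct rules of $R$ in which the last rule, and only the last, is a default rule. There are at most $M!$ rule lists. A point $x$ is \emph{caught} by the first rule of $h$ whose antecedent it satisfies, and we denote this rule by $h(x)$. For a distribution $P$ on $Z$, let $\err(h)=\E[\ell_{h(x)}(y)]$.

Competing with the best rule list on arbitrary data is NP-hard even without privacy~\cite{fgrw}. We use the following benchmark, which is defined for every $P$. It extends the ordering condition of Kearns and Schapire~\cite{ks}.

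\begin{definition}\label{def:cert}
A \emph{noise certificate} for $P$ is a rule list $(r_1^*,\dots,r_k^*)$ together with numbers $0\le\eta_1\le\dots\le\eta_k\le1$ such that
\[\E[\ell_{r_i^*}(y)\mid x]\le\eta_i\]
for every $x$ of positive probability caught by $r_i^*$. We write $\eta(x)=\eta_i$ when $x$ is caught by $r_i^*$. The benchmark $\eta^*$ is the least value of $\E[\eta(x)]$ over all certificates.
\end{definition}

Suppose that binary labels are produced by a rule list and then flipped independently, with probabilities below $1/2$.
\begin{itemize}
\item If no label is flipped, then $\eta^*=0$.
\item If the flip probability is constant (random classification noise), then $\eta^*$ is the Bayes error. The same holds if each rule has its own flip probability and these do not decrease along the list.
\item If the flip probability is any function of $x$ bounded by $\eta_0$ (Massart noise), then $\eta^*\le\eta_0$.
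\end{itemize}

Running times count arithmetic operations, noise draws and evaluations of rules. Evaluating every rule on $n$ samples already takes time $nM$.

\subsection{Differential Privacy}

A dataset $D$ is a finite multiset of samples. Two datasets are neighbours if one is obtained by adding a sample to the other. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
\[\p[\mathcal A(D)\in S]\le e^\eps\,\p[\mathcal A(D')\in S]+\delta\]
for all neighbours $D,D'$ and all events $S$. It is \emph{pure}, or $\eps$-DP, if $\delta=0$. Replacing one sample then changes probabilities by a factor of at most $e^{2\eps}$. We write $\Lap(b)$ for the law with density $e^{-|u|/b}/(2b)$. Throughout, $0<\eps\le1$ and $0<\alpha,\beta<1/2$. Our privacy guarantees hold for all datasets. Assumptions on the data are used only for accuracy.

\section{Building Blocks}\label{sec:blocks}

\subsection{Greedy Construction of Rule Lists}

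A greedy learner extends a partial list $h$ one rule at a time. We always write $U\subseteq X$ for the set of points that satisfy no antecedent of $h$. The following observation underlies the algorithms of~\cite{rivest,ks}.

\begin{lemma}\label{lem:greedy}
Let $h^*=(r_1^*,\dots,r_k^*)$ be a rule list, let $h$ contain no default rule, and let $r_i^*$ be the first rule of $h^*$ that is not in $h$. Every $x\in U$ is caught in $h^*$ at position $i$ or later, and at position $i$ if it satisfies the antecedent of $r_i^*$.
\end{lemma}
\begin{proof}
The rules $r_1^*,\dots,r_{i-1}^*$ are in $h$, so $x$ satisfies none of their antecedents.
\end{proof}

\subsection{Monitors with Individual Budgets}

We combine the sparse vector technique~\cite{dr} with individual privacy budgets~\cite{ess,fz}. Every point $z\in Z$, whether or not it is in $D$, has an amount spent $s(z)$, initially $0$. The point is \emph{live} while $s(z)\le\eps$, and \emph{retired} afterwards. Given a parameter $L$, the data is accessed through two operations.

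\textbf{Opening a monitor} with support $A\subseteq Z$ and resolution $\sigma$. Its \emph{price} is $c=L/\sigma$. Add $c$ to $s(z)$ for every live $z\in A$, and draw a hidden $\rho\sim\Lap(2/c)$.

\textbf{Testing a monitor} on a function $f$ with threshold $\theta$. The function must vanish outside $A$ and satisfy $|f|\le1$ on live points. Let $F$ be the sum of $f$ over the live samples of $D$, and draw a fresh $\nu\sim\Lap(4/c)$. The monitor \emph{fires} if $F+\nu\le\theta+\rho$, and is \emph{silent} otherwise. A monitor that has fired is never tested again.

The \emph{transcript} is the sequence of test outcomes. We require that each operation, and the final output, be determined by the preceding transcript. The function $s$ is then determined by the transcript too, although an implementation only stores it on $D$.

\begin{lemma}\label{lem:monitor}
The probability that the transcript begins with a given sequence changes by a factor of at most $e^\eps$ between neighbouring datasets. In particular, the output is $\eps$-DP. If at most $T$ noise values are drawn and $L=6\ln(T/\beta)$, then with probability at least $1-\beta$ every test satisfies
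\begin{equation}\label{eq:acc}
\text{fires}\Rightarrow F\le\theta+\sigma,\qquad
\text{silent}\Rightarrow F>\theta-\sigma.
\end{equation}
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:tools}. The work lies in showing that few samples retire.

Earlier individual accounting for the sparse vector technique~\cite{kms,cl}, like the set cover analysis~\cite{glmrt} used by Bun and Fang, yields approximate DP. Ghazi et al.~\cite{gkkms} obtain pure versions by subsampling, when adding a sample can only help the candidates that it affects. Here a sample counts against the rules that misclassify it. Spending less privacy on counts far from a threshold also appears in~\cite{ding}, with a single global budget.

\subsection{Concentration}

Let $S$ be a sum of independent $[0,1]$-valued variables, with $\E S=\mu$, and let $\lambda,B>0$. By the Chernoff bound (Appendix~\ref{app:tools}), each of the inequalities
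\begin{equation}\label{eq:chern}
S\le e^\lambda\mu+B/\lambda,\qquad \mu\le e^\lambda(S+B/\lambda)
\end{equation}
fails with probability at most $e^{-B}$.

\section{Near-Optimal Greedy Learning of Rule Lists under Pure DP}\label{sec:main}

In this section, $J=\lceil\log_2(2M)\rceil$. Each rule $r$ has a resolution $\sigma_r$, which starts at $2^J\smin$ and is halved at most $J$ times. A \emph{pass} tests the rules not yet in $h$ in a fixed order, and ends as soon as one fires.

\subsection{Learning from Noise-Free Labels}

We begin with classification without noise, where the accounting is simplest.

\begin{theorem}\label{thm:clean}
Algorithm~\ref{alg:clean} is $\eps$-DP and runs in time $O((n+M)M\log M)$ on $n$ samples. If some rule list classifies $D$ perfectly, then with probability at least $1-\beta$ the output misclassifies
\[O\big(M\log M\,\log(M/\beta)/\eps\big)\]
samples of $D$. Consequently, $O(M\log M\log(M/\beta)/(\alpha\eps))$ independent samples labelled by a rule list suffice for $\err(h)\le\alpha$ with probability at least $1-2\beta$.
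\end{theorem}

\begin{algorithm}[t]
\caption{Pure DP rule list, noise-free labels}\label{alg:clean}
\textbf{Input:} dataset $D$, rule set $R$\\
\textbf{Parameters:} $T=2M^2(J+1)$, $L=6\ln(T/\beta)$, $\smin=L/\eps$\\
\textbf{Notation:} $B_r=\{(x,y):x\in U,\ a_r(x)=1,\ y\ne q_r\}$, for the current $U$\\
\textbf{Output:} rule list $h$, initially empty
\begin{algorithmic}[1]
\STATE For each $r$, set $\sigma_r\gets2^J\smin$ and open a monitor with support $B_r$ and resolution $\sigma_r$
\WHILE{$h$ has no default rule}
\STATE Make a pass, testing $r$ on $\one_{B_r}$ with threshold $\sigma_r$
\IF{no rule fired}
\STATE Append a default rule to $h$
\ELSIF{the rule $r$ that fired has $\sigma_r>\smin$}
\STATE Halve $\sigma_r$ and open a new monitor for $r$, with support $B_r$ and resolution $\sigma_r$
\ELSE
\STATE Append $r$ to $h$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proof}
At most $M(J+1)$ monitors are opened, so there are at most $M(J+1)+1$ passes and at most $T$ noise draws. Lemma~\ref{lem:monitor} gives privacy. For each rule we maintain the number of live samples in $B_r$. A sample leaves these counts once, when it is caught or retired, at cost $O(M)$. A test then takes time $O(1)$, and opening a monitor or appending a rule takes time $O(n)$. This gives the running time.

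Assume~\eqref{eq:acc}. By Lemma~\ref{lem:greedy}, in each pass some rule $r$ outside $h$ has no sample in $B_r$. Its monitor cannot be silent, so some rule fires in every pass. Each appended rule therefore fired at resolution $\smin$, and misclassifies at most $2\smin$ of the live samples that it catches.

It remains to count the retired samples. The initial monitors charge each point at most $ML/(2^J\smin)\le\eps/2$. A later monitor, of resolution $\sigma$, is opened just after a firing at resolution $2\sigma$. Its support thus contains at most $4\sigma$ live samples, which together are charged at most
\[4\sigma\cdot L/\sigma=4L.\]
There are at most $MJ$ later monitors, and every retired sample paid them more than $\eps/2$. Hence at most $8MJL/\eps$ samples retire. In total there are at most $(8J+2)ML/\eps$ errors.

The last claim follows from the second inequality of~\eqref{eq:chern}, with $\lambda=1$, $B=\ln(M!/\beta)$ and a union bound over rule lists.
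\end{proof}

\subsection{Learning from Noisy Labels}

We now allow any distribution and any losses. In the next statement, one can always take $\eta_0=1$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\eta_0\in[0,1]$ and $\Lambda=\log M\,\log(1/\alpha)\log(M/(\alpha\beta))$. There is an $\eps$-DP algorithm with the following property. Given
\[n=O\left(M\Lambda\left(\frac1{\alpha\eps}+\frac{\eta_0}{\alpha^2}\right)\right)\]
independent samples from any distribution with $\eta^*\le\eta_0$, it runs in time $O(nM\log M)$ and outputs a rule list $h$ over $R$ such that $\err(h)\le\eta^*+\alpha$ with probability at least $1-\beta$.
\end{theorem}

Two obstacles are new. First, a good rule now makes many mistakes, so a small excess loss no longer means that few samples pay for its monitor. Second, the samples that remain depend on earlier choices, and hence on their own labels. Controlling this by a union bound over partial lists at every step would lose a factor of $M$.

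Algorithm~\ref{alg:noisy} keeps a \emph{level} $t$, the loss rate that it currently accepts, and raises it only when no rule qualifies. Each rule is recorded with the level at which it was appended, and $t(x)$ denotes the level of $h(x)$. We assume that $1/\alpha$ is an integer, at least $3$. Let $K=\ln(1/\alpha)$, and give each point the \emph{weight}
\[w(z)=\alpha\exp\big(K\,s(z)/\eps\big).\]
Live points have weight at most $1$, and retired points have weight above $1$. The weight of a sample is the excess loss that we are prepared to incur on it. A rule is examined more finely only if its resolution is still large compared with the weight of the samples that it would catch.

\begin{algorithm}[t]
\caption{Pure DP rule list, noisy labels}\label{alg:noisy}
\textbf{Input:} dataset $D$, rule set $R$\\
\textbf{Parameters:} $T=2M^2(J+1)/\alpha$, $L=6\ln(T/\beta)$, $\smin=2KL/\eps$\\
\textbf{Notation:} $A_r=\{(x,y):x\in U,\ a_r(x)=1\}$, for the current $U$. \textsc{Start}$(r)$ opens a \emph{loss monitor} and a \emph{weight monitor} for $r$, both with support $A_r$ and resolution $\sigma_r$\\
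\textbf{Output:} rule list $h$ with levels, initially empty
\begin{algorithmic}[1]
\STATE $t\gets0$. For each $r$, set $\sigma_r\gets2^J\smin$ and \textsc{Start}$(r)$
\WHILE{$h$ has no default rule}
\STATE Make a pass, testing the loss monitor of $r$ on $(\ell_r(y)-t)\one_{A_r}$ with threshold $2\sigma_r$
\IF{no rule fired}
\STATE If $t<1$, set $t\gets t+\alpha$. Otherwise append a default rule with level $1$\label{line:raise}
\ELSIF{the rule $r$ that fired has $\sigma_r>\smin$, and its weight monitor fires on $w\one_{A_r}$ with threshold $2\sigma_r$}
\STATE Halve $\sigma_r$ and \textsc{Start}$(r)$\label{line:halve}
\ELSE
\STATE Append $r$ to $h$ with level $t$\label{line:append}
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textbf{Privacy budget and running time.} There are at most $2M(J+1)$ monitors, $M(J+1)$ weight tests and $M(J+1)+1/\alpha+1$ passes. So at most $T$ noise values are drawn, and Lemma~\ref{lem:monitor} applies. We maintain the number and the total loss of the live samples in each $A_r$ as before, and compute each weight test directly in time $O(n)$. The total time is $O((n+M)M\log M+M/\alpha)$.

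\textbf{The total weight stays small.} A \emph{round} with support $A$ and resolution $\sigma\ge\smin$ is a consecutive group of charges that affects only live points of $A$, and each by at most $2L/\sigma$ in total. Let $\Phi=\sum_{z\in D}w(z)$, including caught and retired samples.

\begin{lemma}\label{lem:weight}
Suppose that the charges consist of at most $M$ rounds of resolution $2^J\smin$ and at most $MJ$ other rounds. Suppose that at the start of each other round, the live samples in its support have total weight at most six times its resolution. Then, at all times,
\[\Phi\le2\alpha n+24MJ\smin.\]
\end{lemma}
\begin{proof}
Initially $\Phi=\alpha n$. A round multiplies each affected weight by at most
\[e^{2KL/(\eps\sigma)}=e^{\smin/\sigma}\le1+2\smin/\sigma.\]
A round of the first kind thus multiplies $\Phi$ by at most $e^{1/(2M)}$. Any other round adds at most $6\sigma\cdot2\smin/\sigma=12\smin$. In whatever order they occur, $\Phi\le e^{1/2}(\alpha n+12MJ\smin)$.
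\end{proof}

\textbf{The loss is close to the levels.} The next lemma makes no assumption on the data.

\begin{lemma}\label{lem:train}
If~\eqref{eq:acc} holds, then
\[\sum_{(x,y)\in D}\big(\ell_{h(x)}(y)-t(x)\big)\le6\alpha n+75MJ\smin.\]
\end{lemma}
\begin{proof}
Each call to \textsc{Start} is a round. A call on line~\ref{line:halve} with resolution $\sigma$ follows the firing of a weight monitor with resolution $2\sigma$ and threshold $4\sigma$. The live samples in its support therefore weigh at most $6\sigma$, and Lemma~\ref{lem:weight} applies.

Let $r$ be appended on line~\ref{line:append}, let $C_r$ consist of the live samples that it catches, and let $W_r$ be their total weight at that time. Either $\sigma_r=\smin$, or the weight monitor was silent and $W_r>\sigma_r$. Since the loss monitor fired,
\[\sum_{(x,y)\in C_r}(\ell_r(y)-t)\le3\sigma_r\le3\smin+3W_r.\]
A sample that is already retired when it is caught contributes at most $1$, which is less than its weight. A sample caught on line~\ref{line:raise} contributes at most $0$. Each sample is caught once and weights never decrease. The whole sum is thus at most $3M\smin+3\Phi$, with $\Phi$ taken at the end.
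\end{proof}

\textbf{The levels stay below the noise.} Here we use privacy to control adaptivity, an idea from adaptive data analysis~\cite{dfhprr,jung}. We apply it to the labels alone, conditionally on the features. This is possible because the supports $A_r$ do not involve $y$, so the transcript and $x$ determine whether $(x,y)$ is live.

\begin{lemma}\label{lem:level}
Let $D$ consist of $n$ independent samples from $P$, and fix a noise certificate. Outside an event of probability at most $\beta$, condition~\eqref{eq:acc} implies
\begin{equation}\label{eq:level}
t(x)\le e^{3\eps}\eta(x)+\alpha\quad\text{for all }x\in X.
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\le T$. Condition on the features $\mathbf x=(x_1,\dots,x_n)$ and on the transcript $\tau$ up to the start of pass $u$, if that pass takes place. These determine the first rule $r=r_i^*$ of the certificate that is not in $h$. They also determine the set $I$ of indices of the live samples in $A_r$. By Lemma~\ref{lem:greedy}, $\E[\ell_r(y_j)\mid x_j]\le\eta_i$ for $j\in I$.

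By Lemma~\ref{lem:monitor}, changing one label changes the likelihood $\p[\tau\mid\mathbf x,\mathbf y]$ by a factor of at most $e^{2\eps}$. The labels are independent given $\mathbf x$, so Bayes' rule gives, for every $b\in Y$,
\[\p[y_j=b\mid\mathbf x,\tau,\mathbf y_{-j}]\le e^{2\eps}\,\p[y_j=b\mid x_j].\]
Since $e^{\eps v}\le1+\eps e^\eps v$ for $v\in[0,1]$, every $j\in I$ satisfies
\[\E\big[e^{\eps\ell_r(y_j)}\mid\mathbf x,\tau,\mathbf y_{-j}\big]\le\exp(\eps e^{3\eps}\eta_i).\]
By averaging, the same bound holds if we condition on only some of the other labels. Revealing the labels in $I$ one at a time gives
\[\E\Big[\exp\Big(\eps\sum_{j\in I}\ell_r(y_j)\Big)\Bigm|\mathbf x,\tau\Big]\le\exp(\eps e^{3\eps}\eta_i|I|).\]
By Markov's inequality, except with probability $\beta/T$,
\begin{equation}\label{eq:true}
\sum_{j\in I}\ell_r(y_j)\le e^{3\eps}\eta_i|I|+\ln(T/\beta)/\eps.
\end{equation}
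We remove the conditioning and take a union bound over $u$. Then~\eqref{eq:true} holds in every pass, except with probability $\beta$.

Assume also~\eqref{eq:acc}, and consider a pass in which no rule fires. The silence of $r$ gives
\[\sum_{j\in I}(\ell_r(y_j)-t)>\sigma_r\ge\ln(T/\beta)/\eps.\]
Together with~\eqref{eq:true}, this forces $t<e^{3\eps}\eta_i$. By Lemma~\ref{lem:greedy} and the ordering of the $\eta_i$, we have $\eta_i\le\eta(x)$ for all $x\in U$. So, while $x$ is uncaught, the level is raised only from values below $e^{3\eps}\eta(x)$. It starts at $0$ and moves in steps of $\alpha$, which proves~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rescaling, it suffices to obtain excess error $O(\alpha)$ with probability $1-3\beta$, for $1/\alpha$ an integer at least $3$.

There are at most $H=M!\,(1/\alpha+1)^M$ rule lists with levels. Take $\lambda=\eps$ and $B=\ln(2H/\beta)$ in~\eqref{eq:chern}. Then $B\le ML$, so $B/\eps\le M\smin$. For each list with levels, apply the first inequality to the sum of the levels over $D$ and the second to the sum of the losses. All these inequalities hold with probability at least $1-\beta$. With Lemma~\ref{lem:train}, they give
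\begin{equation}\label{eq:risk}
\err(h)\le e^{2\eps}\,\E[t(x)]+e\Big(6\alpha+\frac{77MJ\smin}{n}\Big).
\end{equation}
With probability at least $1-3\beta$, both~\eqref{eq:level} and~\eqref{eq:risk} hold. Since $J\smin=O(\Lambda/\eps)$, an optimal certificate yields
\[\err(h)\le e^{5\eps}\eta^*+O\Big(\alpha+\frac{M\Lambda}{\eps n}\Big).\]
Now run the algorithm with budget $\eps'=\min(\eps,\alpha/\eta_0)$ in place of $\eps$, taking $\eps'=\eps$ if $\eta_0=0$. It remains $\eps$-DP, and $e^{5\eps'}\eta^*=\eta^*+O(\alpha)$. The last term is $O(\alpha)$ when $n\ge M\Lambda/(\alpha\eps')$, as in the statement. For such $n$ the running time is $O(nM\log M)$.
\end{proof}

The theorem gives the Bayes error plus $\alpha$ under random classification noise of unknown rate, and error $\eta_0+\alpha$ under Massart noise. It also applies when the labels come from a decision tree. Indeed, a tree of rank $\kappa$ on $d$ Boolean features is a rule list over conjunctions of at most $\kappa$ literals~\cite{blum}, so one can take $M\le2(2d+1)^\kappa$.

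\subsection{Estimating Probabilities and Minimizing Gini Impurity}

Let $Y=\{0,1\}$ and $p(x)=\p[y=1\mid x]$. Suppose that $p$ is computed by a list whose $i$th rule outputs a probability $\pi_i$. The list is \emph{$\omega$-converging}~\cite{ks}, for $\omega\in[0,1]$, if $|\pi_i-\omega|$ does not increase with $i$. Falling rule lists~\cite{wr} are the case $\omega=0$. The Gini impurity of a partition of $X$ is $\sum_C2\,\p[C]\,p_C(1-p_C)$, where $C$ ranges over the cells and $p_C=\p[y=1\mid x\in C]$.

\begin{corollary}\label{cor:prob}
Let $p$ be an $\omega$-converging list over $M/2$ public antecedents, with $\omega$ known. From $n=O(M\Lambda(1/(\alpha\eps)+1/\alpha^2))$ samples, an $\eps$-DP algorithm finds in time $O(nM\log M)$ a list with probabilities $\hat p$ such that, with probability at least $1-\beta$:
\begin{enumerate}
\item $\E|\hat p(x)-p(x)|\le\alpha$;
\item the Gini impurity of its partition is within $2\alpha$ of the least Gini impurity of any partition of $X$.
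\end{enumerate}
\end{corollary}
\begin{proof}
For each antecedent and each sign $\xi\in\{-1,1\}$, form a rule with loss $(1-\xi(y-\omega))/2$. At $x$, every rule has expected loss at least $\eta(x)=(1-|p(x)-\omega|)/2$. The target list, with the signs of $\pi_i-\omega$, attains this value and is a noise certificate.

Run the algorithm of Theorem~\ref{thm:main} with $\eta_0=1$, so that $\eps'\le\alpha$. Let $\xi(x)$ be the sign of $h(x)$, and let $g(x)\ge\eta(x)$ be its expected loss at $x$. By~\eqref{eq:level}, $t-g\le O(\alpha)$ pointwise. By~\eqref{eq:risk}, $\E[g-t]\le O(\alpha)$. Hence
\[\E|g-t|=\E[g-t]+2\,\E[(t-g)_+]=O(\alpha).\]
As $p=\omega+\xi(1-2g)$, the estimate $\hat p=\omega+\xi(1-2t)$, clipped to $[0,1]$, satisfies the first claim after rescaling $\alpha$ and $\beta$.

The Gini impurity of a partition is the minimum of
\[2\,\E(y-f(x))^2=2\,\E[p(1-p)]+2\,\E(p-f)^2\]
over functions $f$ that are constant on its cells. Taking $f=\hat p$ proves the second claim.
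\end{proof}

\subsection{A Variant for General Adaptive Queries}

The accounting does not depend on rule lists. Under pure DP, parallel composition answers $q$ disjoint counting queries with total error about $q/\eps$. If the queries overlap, sequential composition gives error about $q/\eps$ on \emph{each} of them. The next result recovers the parallel bound on every disjoint subfamily, even one chosen after seeing the answers.

\begin{theorem}\label{thm:queries}
For integers $q\ge2$ and $N\ge3$, there is an efficient $\eps$-DP mechanism that returns answers $v_1,\dots,v_q$ to adaptively chosen queries $f_1,\dots,f_q:Z\to[-1,1]$ with the following guarantee. If $|D|\le N$, then with probability at least $1-\beta$,
\[\sum_{i\in S}\Big|v_i-\sum_{z\in D}f_i(z)\Big|=O\Big(\frac{q\log q\,\log N\log(qN/\beta)}{\eps}\Big)\]
for all sets $S$ of queries whose supports are disjoint on $D$.
\end{theorem}

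The proof reuses Lemma~\ref{lem:weight} and is given in Appendix~\ref{app:queries}.

\section{Evaluation of Optimality}\label{sec:opt}

\subsection{Comparison with Earlier Guarantees}

Table~\ref{tab:compare} summarizes the bounds. The privacy term in the bound of Bun and Fang~\cite{bf} is $O(M\log(M/\beta)\log(1/\delta)/(\alpha\eps))$. Theorem~\ref{thm:clean} replaces $\log(1/\delta)$ by $\log M$ and has $\delta=0$. In the usual regime $\delta\le1/n$, it is therefore no worse even in its logarithmic factors.

\begin{table}[h]
\caption{Sample sizes, omitting logarithms of $M$, $1/\alpha$ and $1/\beta$.}\label{tab:compare}
\centering\scriptsize
\begin{tabular}{@{}lllll@{}}
\toprule
Method & DP & Time & Benchmark & Samples\\
\midrule
Exp.\ mech.~\cite{klnrs} & pure & exp. & best list & $\frac M{\alpha\eps}+\frac M{\alpha^2}$\\[3pt]
Basic composition & pure & poly. & noise-free & $\frac{M^2}{\alpha\eps}$\\[3pt]
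Bun and Fang~\cite{bf} & approx. & poly. & noise-free & $\frac{M\log(1/\delta)}{\alpha\eps}$\\[3pt]
Theorem~\ref{thm:clean} & pure & $\tilde O(nM)$ & noise-free & $\frac M{\alpha\eps}$\\[3pt]
Theorem~\ref{thm:main} & pure & $\tilde O(nM)$ & $\eta^*\le\eta_0$ & $\frac M{\alpha\eps}+\frac{M\eta_0}{\alpha^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds}

Our sample sizes cannot be improved beyond logarithmic factors, already for rules that test one feature.

\begin{theorem}\label{thm:lower}
Let $X=\{0,1\}^d$ with $d$ sufficiently large, and let $R$ consist of the $M=2d+2$ rules that test one feature, or are default rules, and predict $0$ or $1$. Let $\alpha\le1/16$ and $\eta_0\in[0,1]$. Suppose that, on every distribution with $\eta^*\le\eta_0$, an $\eps$-DP learner with $n$ samples outputs a classifier of error at most $\eta^*+\alpha$ with probability at least $3/4$. Then
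\[n=\Omega\Big(\frac{M\log M}{\alpha\eps}+\frac{M\eta_0}{\alpha^2}\Big),\]
whatever its running time and the form of its classifier.
\end{theorem}

The first term follows the connection between pure DP and mistake trees due to Feldman and Xiao~\cite{fx}. The second is Assouad's method~\cite{tsy}. A direct proof is given in Appendix~\ref{app:lower}. At constant confidence, Theorem~\ref{thm:clean} is thus optimal up to one factor of $\log M$.

\section{Discussion}\label{sec:disc}

We have determined, up to logarithmic factors, the sample size needed to reach the benchmark $\eta^*$ under pure DP, and a near-linear-time greedy algorithm attains it. Under random classification noise of arbitrary rate, privacy costs only logarithmic factors in the worst case as soon as $\eps\ge\alpha$.

The results have limits. The benchmark $\eta^*$ can exceed the error of the best rule list, and we do not claim agnostic learning. The output can contain up to $M$ rules, and the sample size depends on $M$ even when the target is short. An efficient learner whose sample size is polynomial in the target length and in $\log M$ would solve the attribute-efficient learning problem for decision lists~\cite{kls}, which is a difficulty even without privacy. Our constants are not optimized, and we have run no experiments.

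Two questions remain. Can the last factor of $\log M$ in Theorem~\ref{thm:clean} be removed in polynomial time? Can Theorem~\ref{thm:queries} give optimal pure DP algorithms for other procedures that examine many overlapping regions before settling on a partition?

\appendices

\section{Proofs of the Standard Tools}\label{app:tools}

\subsection{Monitors (Lemma~\ref{lem:monitor})}

Fix an initial part $\tau$ of a transcript. It determines all supports, prices, test functions, thresholds and live sets. Distinct monitors use independent noise. The probability of $\tau$ is therefore the product, over monitors, of the probability that the monitor gives its prescribed outcomes.

Let two datasets differ by the presence of $z$. If $z$ is outside the support of a monitor, or is not live just after that monitor is opened, the corresponding factor is the same for both datasets.

For any other monitor, each tested sum differs by at most $1$. The prescribed outcomes are a run of silences followed by at most one firing. Take noise values that produce these outcomes on one dataset. Decrease $\rho$ by $1$, and decrease the noise of the firing test, if there is one, by $2$. The new values produce the same outcomes on the other dataset. This translation changes the density by a factor of at most $e^{c/2}e^{2c/4}=e^c$. The prices of these monitors sum to at most $\eps$, because $z$ paid all of them and was still live after the last. This proves the privacy claim.

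A draw from $\Lap(b)$ exceeds $b\ln(T/\beta)$ in absolute value with probability $\beta/T$. By a union bound, with probability at least $1-\beta$ we always have $|\rho|\le\sigma/3$ and $|\nu|\le2\sigma/3$. This gives~\eqref{eq:acc}. \qed

\subsection{Inequalities~\eqref{eq:chern}}

By convexity, for $v\in[0,1]$ we have $e^{\lambda v}\le1+\lambda e^\lambda v$ and $e^{-\lambda v}\le1-\lambda e^{-\lambda}v$. Hence $\E e^{\lambda S}\le\exp(\lambda e^\lambda\mu)$ and $\E e^{-\lambda S}\le\exp(-\lambda e^{-\lambda}\mu)$. Markov's inequality gives both bounds. \qed

\section{Proof of the Bound for Adaptive Queries (Theorem~\ref{thm:queries})}\label{app:queries}

Use the parameters and weights of Algorithm~\ref{alg:noisy}, with $M=q$ and $\alpha=1/N$. On query $f_i$ with support $A_i$, set $\sigma=2^J\smin$ and proceed as follows.
\begin{enumerate}
\item Open a monitor with support $A_i$ and resolution $\sigma$. Test it on $w\one_{A_i}$ with threshold $2\sigma$. If it fires and $\sigma>\smin$, halve $\sigma$ and repeat this step.
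\item Charge $L/\sigma$ to each live point of $A_i$. Return the sum of $f_i$ over the samples still live, plus $\Lap(\sigma/L)$ noise.
\end{enumerate}

Include the answers in the transcript. The density of an answer depends on the presence of $z$ only if $z$ paid for it and stayed live, and then by a factor of at most $e^{L/\sigma}$. The proof of Lemma~\ref{lem:monitor} therefore gives $\eps$-DP. At most $q(2J+3)\le T$ noise values are drawn. So, with probability at least $1-\beta$, condition~\eqref{eq:acc} holds and the noise in each answer is at most its resolution.

On this event, the charges made for one query at one resolution form a round. Each round after the first follows a firing at twice its resolution, so Lemma~\ref{lem:weight} gives $\Phi\le2+24qJ\smin$.

Let $W_i$ be the final weight of the samples in $A_i$. The last resolution used for $f_i$ is at most $\smin+W_i$, since either it equals $\smin$ or the monitor was silent. At most $W_i$ samples of $A_i$ are retired. The error of $v_i$ is thus at most $\smin+2W_i$. Over queries with supports disjoint on $D$, these errors sum to at most $q\smin+2\Phi=O(qJ\smin)$, as claimed. \qed

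\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

\subsection{The Privacy Term}

Let $k=\lfloor\log_2(d/2)\rfloor$ and $m=d-2^k+1\ge d/2$. Name the features $u_1,\dots,u_m$ and $b_1,\dots,b_{2^k-1}$. For $\theta\in\{0,\dots,2^k-1\}^m$, define a target list as follows. Start with the rules $b_j\to0$ in increasing order of $j$, followed by the default rule predicting $0$. Then insert each rule $u_i\to1$ after exactly $\theta_i$ of the rules $b_j\to0$.

Let $x_{ij}$ be the point where only $u_i$ and $b_j$ equal $1$. Its label is $\one[j>\theta_i]$. Binary search for $\theta_i$ visits $k$ distinct such points. Let $P_\theta$ put mass $4\alpha$ uniformly on the $mk$ points visited by the $m$ searches, and the remaining mass on the zero vector. All labels are given by the target, so $\eta^*=0$.

For uniform $\theta$, each label met in these searches is a fair coin given the earlier ones. The number of visited points misclassified by a fixed classifier is therefore binomial with parameters $mk$ and $1/2$. Error at most $\alpha$ requires this number to be at most $mk/4$. By Hoeffding's inequality, this has probability at most $e^{-mk/8}$.

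Let $\mathcal A$ be the learner, and let $D_0$ consist of $n$ copies of the zero vector with label $0$. By Markov's inequality, a dataset drawn from $P_\theta$ differs from $D_0$ by at most $16\alpha n$ replacements with probability at least $3/4$. With probability at least $1/2$, this happens and $\mathcal A$ succeeds. Privacy then gives
\[\tfrac12\le e^{32\alpha\eps n}\,\p[\mathcal A(D_0)\text{ has error at most }\alpha\text{ on }P_\theta].\]
Averaging over $\theta$ yields $1/2\le e^{32\alpha\eps n-mk/8}$. Hence $n=\Omega(d\log d/(\alpha\eps))$.

\subsection{The Statistical Term}

If $\eta_0<16\alpha$, this term is dominated by the previous one. Otherwise let $\gamma=4\alpha/\eta_0\le1/4$, and let $e_1,\dots,e_d$ be the unit vectors. For $\theta\in\{0,1\}^{d-1}$, put mass $1-\eta_0$ on $e_d$, with label $0$. For $i<d$, put mass $\eta_0/(d-1)$ on $e_i$, with label $\theta_i$ flipped with probability $1/2-\gamma$. A certificate that tests feature $d$ first shows that $\eta^*$ equals the Bayes error $\eta_0(1/2-\gamma)$. For $\eta_0=1$, this is random classification noise.

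Let $V$ be the fraction of indices $i<d$ on which the output classifier disagrees with $\theta_i$. Its excess error is at least $2\gamma\eta_0V=8\alpha V$, so success requires $V\le1/8$. It follows that
\[\E V\le\tfrac34\cdot\tfrac18+\tfrac14=\tfrac{11}{32}.\]

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the dataset is
\[\frac{n\eta_0}{d-1}\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16n\eta_0\gamma^2}{d-1}.\]
Suppose that this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\theta$, each coordinate is then wrong with probability at least $3/8>11/32$, a contradiction. Therefore $n>(d-1)\eta_0/(2048\alpha^2)$. \qed

\end{document}
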